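# Nested-Difference Models of Horn Clauses beyond Forward-Backward Alternation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhirkin and Monniaux showed that alternating forward and backward analyses of Horn clauses yields a model that is a nested difference of abstract domain elements. Alternation can fail even when a safe model of this form exists. We weaken the hypothesis of their theorem by letting each clause schedule its own forward and backward steps. The weaker hypothesis is also necessary after a case split of the clauses, and without one for affine equalities and conjunctive linear rational constraints. For effective domains of finite height, we give a terminating search that finds a safe nested-difference model whenever one of any length exists. The gain is strict: we prove a four-clause system safe with affine equalities, while no number of alternations over convex sets does so. For affine equalities and rational affine clauses with one predicate of arity $r$ and at most two body atoms, the search takes time $2^{O(r^2)}$ times a polynomial. The order of this exponent is optimal under the Exponential Time Hypothesis.

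## 1 Introduction

Many verification tools reduce the safety of a program to the existence of a safe model of a system of constrained Horn clauses (CHCs). A forward abstract interpreter looks for such a model among the elements of its domain. Since numeric domains are usually convex, it fails when every safe model needs a case distinction.

A. Bakhirkin and D. Monniaux [2] showed that backward analysis can supply such distinctions. They compute a descending sequence $d_1,b_1,d_2,\dots,d_k$ by alternating forward and backward runs. Their main theorem says that the nested difference $d_1\setminus(b_1\setminus(d_2\setminus\cdots))$ is a model. We call models of this form *chain models*. E. Frenkel et al. [7] recently obtained a related result for a forward-backward proof system for transition systems.

These theorems turn a successful analysis into a model. They do not guarantee that the analysis succeeds when such a model exists. The obstacle is that each run must finish before a later run can use its result. Inside a loop, a forward fact may depend on a backward fact, which depends in turn on the same forward fact at the previous iteration.

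We strengthen the theorem of [2] in two steps. First, we replace its hypothesis by a weaker one that permits these dependencies, in any domain (Proposition 1). Both alternation and query-answer transformation [11] are special cases. The new hypothesis is necessary as well as sufficient, once clauses are split into cases. No splitting is needed for conjunctive linear rational constraints when the backward elements are affine subspaces and the forward elements are closed polyhedra (Proposition 2). Second, for effective domains of finite height, we give an analysis that succeeds *if and only if* a safe chain model exists, with no bound on its length given in advance (Proposition 3).

We then show that the gain in precision cannot be recovered by more rounds, by unrolling, or by the prophecy-free calculus of [7] with convex predicates (Proposition 5). For affine equalities and affine clauses with bounded bodies, we bound the running time and prove a matching conditional lower bound (Proposition 6). The termination and complexity results do not cover polyhedra, and we report no experiments.

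## 2 Background

**CHCs and Models.** A system $\mathbb H$ is a finite set of clauses
$$p_0(\mathbf t_0)\leftarrow\varphi,\ p_1(\mathbf t_1),\dots,p_n(\mathbf t_n),$$
where $\varphi$ is a constraint in a background theory. An *atom* is a predicate applied to values, and $\mathbb A$ is the set of all atoms. Each valuation satisfying $\varphi$ gives an *instance* $(a_0,a_1,\dots,a_n)$ of the clause, with head $a_0$ and body $a_1,\dots,a_n$.

A set $M\subseteq\mathbb A$ is a *model* if it contains the head of every instance whose body it contains. The nullary predicate $\mathfrak f$ occurs only in heads, and a model is *safe* if it omits $\mathfrak f$. Other goals can be expressed by adding clauses with head $\mathfrak f$.

**Abstract Domains.** We identify domain elements with the sets they represent. A domain gives each predicate $p$ a family $\mathbb D_p$ of sets of $p$-atoms. This family contains the empty set and the full set, and is closed under finite intersection. A *domain element* is a set $d\subseteq\mathbb A$ whose $p$-part $d^p$ belongs to $\mathbb D_p$ for every $p$. Words such as "convex" apply to each part separately.

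The *height* $h_p$ is the largest number of strict inclusions in an increasing sequence in $\mathbb D_p$. When all heights are finite, every set $X$ is contained in a least domain element $\alpha(X)$. The *affine domain* [12] consists of affine subspaces and the empty set. Over $\mathbb Q$ it has $h_p=r_p+1$, where $r_p$ is the arity of $p$.

### 2.1 Alternation and Chain Models

The analysis of [2] computes elements $b_0=\mathbb A,d_1,b_1,\dots,d_k$ such that, for every instance,
$$
\begin{aligned}
a_1,\dots,a_n\in d_i\ \text{ and }\ a_0\in b_{i-1}&\ \Longrightarrow\ a_0\in d_i,\\
a_1,\dots,a_n\in d_i\ \text{ and }\ a_0\in b_i&\ \Longrightarrow\ a_1,\dots,a_n\in b_i,\\
\mathfrak f\in d_i&\ \Longrightarrow\ \mathfrak f\in b_i.
\end{aligned}\tag{1}
$$
We take the sequence to be descending. This can always be arranged, since intersecting each element with its predecessors preserves (1). Proposition 2 of [2] then says that
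$$d_k\cup\bigcup_{i=1}^{k-1}(d_i\setminus b_i)\tag{2}$$
is a model. It is safe when $\mathfrak f\notin d_k$.

A *chain* is a sequence of domain elements $c_0=\mathbb A\supseteq c_1\supseteq c_2\supseteq\cdots$ that is eventually empty. The *level* of an atom $a$ is the largest $t$ with $a\in c_t$, and the chain *denotes* the set of atoms of odd level. Taking $c_{2i-1}=d_i$ and $c_{2i}=b_i$, with $b_k=\varnothing$, shows that chains denote exactly the sets of the form (2). A *chain model* is a model denoted by a chain, whether or not that chain satisfies (1).

**Example 1 – A Circular Dependency.** Let $\mathbb E$ be the following system over $\mathbb Q$:
$$
\begin{aligned}
&p(0,0,0)\leftarrow\mathit{true}\\
(\mathsf s)\quad&p(x,\ y+x,\ z+y)\leftarrow p(x,y,z)\\
(\mathsf r)\quad&p(z,y',0)\leftarrow p(x,0,z)\\
&\mathfrak f\leftarrow p(x,0,1).
\end{aligned}
$$
Interpreting $p$ as $x=0\land(y=0\Rightarrow z=0)$ gives a safe model. It has the form (2), with
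$$d_1=\{x=0\},\qquad b_1=\{x=y=0\},\qquad d_2=\{x=y=z=0\}.$$
To see that $\mathsf r$ preserves $x=0$, we must know that $z=0$ in its body. For that, we propagate the guard $y=0$ backward through $\mathsf s$, and then $z=0$ forward. But the backward step already needs $x=0$. Section 4 shows that alternation cannot break this cycle.

## 3 Finding Chain Models

### 3.1 Scheduling Forward and Backward Steps

An *annotation* of width $k$ consists of pairs $(q_i,d_i)$ of sets of atoms, for $1\le i\le k$. We call $q_i$ a query and $d_i$ its answer. The annotation denotes
$$M(q,d)=\{a\in\mathbb A\mid \text{for all } i,\ a\in q_i\Rightarrow a\in d_i\}.$$
For a descending sequence and $q_i=b_{i-1}$, this is the set (2), because both sets have complement $\bigcup_{i=1}^k(b_{i-1}\setminus d_i)$.

A *call* is a pair $(j,l)$, which asks query $l$ of the $j$-th body atom. A *schedule* assigns to each clause and each index $i$ a possibly empty list of distinct calls $(j_1,l_1),\dots,(j_m,l_m)$. An annotation *follows* the schedule if, for each clause and each $i$, every instance with $a_0\in q_i$ satisfies
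$$\bigwedge_{v<u}a_{j_v}\in d_{l_v}\ \Longrightarrow\ a_{j_u}\in q_{l_u}\qquad(1\le u\le m),\tag{B}$$
$$\bigwedge_{v\le m}a_{j_v}\in d_{l_v}\ \Longrightarrow\ a_0\in d_i.\tag{F}$$

For a schedule $S$, these conditions form a system of CHCs $\mathbb H^S$ with $2k$ copies of each predicate. After adding a fact $\mathfrak f\in q_i$, we can solve it with any forward analyser, including one that uses widening.

**Proposition 1.** *If an annotation follows a schedule, then $M(q,d)$ is a model of $\mathbb H$. It is safe if $\mathfrak f\in q_i\setminus d_i$ for some $i$.*

*Proof.* Take an instance with body in $M(q,d)$, and an index $i$ with $a_0\in q_i$. We show $a_{j_u}\in d_{l_u}$ by induction on $u$. The induction hypothesis and (B) give $a_{j_u}\in q_{l_u}$, and $a_{j_u}\in M(q,d)$ then gives $a_{j_u}\in d_{l_u}$. Now (F) gives $a_0\in d_i$. Hence $a_0\in M(q,d)$. The second claim holds by definition. ∎

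**Earlier Analyses as Schedules.** To recover the theorem of [2], put $q_i=b_{i-1}$ and give index $i$ the list
$$(1,1),\dots,(n,1),\ (1,2),\dots,(n,2),\ \dots,\ (1,i),\dots,(n,i).$$
For a call $(j,1)$, condition (B) holds because $q_1=\mathbb A$. For a call $(j,l)$ with $l>1$, it follows from the second line of (1), since $a_0\in q_i\subseteq b_{l-1}$. Condition (F) follows from the first line. Query-answer transformation is the case $k=1$ with the list $(1,1),\dots,(n,1)$.

In both cases, answer $i$ never depends on a call with a larger index. Dropping this restriction resolves Example 1.

**Example 2 – Resolving the Dependency.** For $\mathbb E$, take $q_1=\mathbb A$, $q_2=b_1$, and $d_1,d_2$ as in Example 1. Bodies have at most one atom, so we write only the index of each call.

| Clause | List for $i=1$ | List for $i=2$ |
|---|---|---|
| fact | empty | empty |
| $\mathsf s$ | 1 | 2 |
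| $\mathsf r$ | 1, 2 | empty |
| goal | 1, 2 | empty |

Consider $\mathsf r$ with $i=1$. The first call returns $x=0$. Together with the guard $y=0$, this puts the body in $q_2$. The second call returns $z=0$, which puts the head in $d_1$. The other entries follow by substitution. Thus the least affine solution of $\mathbb E^S$ with $\mathfrak f\in q_1$ has $\mathfrak f\notin d_1$, and proves safety.

We now prove the converse of Proposition 1.

**Proposition 2.** *Suppose that $M(q,d)$ is a model of $\mathbb H$.*

1. *Split each clause into cases according to which memberships $a_j\in q_l$ hold in its body. The annotation follows a schedule for the resulting system.*
2. *Suppose that values are rational, terms are affine, and constraints are conjunctions of strict or non-strict linear inequalities. If every $q_i$ is affine and every $d_i$ is a closed convex polyhedron, then the annotation follows a schedule for $\mathbb H$ itself.*

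*Proof.* For part 1, list in each case exactly the calls $(j,l)$ with $a_j\in q_l$. Then (B) holds trivially. The premise of (F) says that the body lies in $M(q,d)$. So does the head, and $a_0\in q_i$ gives $a_0\in d_i$.

For part 2, fix a clause and an index $i$. Start with the empty list, and let $K$ be the set of valuations that satisfy the constraint and $a_0\in q_i$. While some unused call $(j,l)$ has $a_j\in q_l$ throughout $K$, append it to the list and restrict $K$ by $a_j\in d_l$. This stops after at most $nk$ steps. Condition (B) holds by construction, and $K$ remains convex. For (F), we must show that $a_0\in d_i$ throughout the final $K$, which we may assume nonempty.

Each unused call $(j,l)$ has $a_j\notin q_l$ somewhere on $K$. One of the equations defining $q_l$ therefore gives an affine function of the valuation that vanishes whenever $a_j\in q_l$, but not on all of $K$. (The empty set is defined by $1=0$.)

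An affine function that is nonzero at one end of a segment has at most one zero on it. By induction on the number of functions, some $v\in K$ is therefore a zero of none of them. Take any $u\in K$. At all but finitely many points of the segment from $u$ to $v$, none of the functions vanishes. At such a point, every used call has $a_j\in d_l$ and every unused call has $a_j\notin q_l$. The body then lies in $M(q,d)$, and so $a_0\in d_i$. Since $d_i$ is closed, $a_0\in d_i$ holds at $u$ too. ∎

Part 2 fails for queries given by inequalities. For the single clause $\mathfrak f\leftarrow p(x)$, take $q_1=\{\mathfrak f\}\cup\{x\ge0\}$, $q_2=\{x\le0\}$ and $d_1=d_2=\varnothing$. This annotation denotes a model. However, for index 1 the empty list violates (F), and any first call violates (B).

### 3.2 A Complete Search

Proposition 2 derives a schedule from a model. We now find the model without knowing a schedule, and without any convexity assumption.

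Let the domain have finite height. We call it *effective* for $\mathbb H$ if we can compute $\alpha$ on finite sets, test membership of atoms, and perform *model checks*. A model check decides whether a chain denotes a model, and returns a violated instance if it does not. The affine domain is effective for linear integer or rational arithmetic, where a model check consists of quantifier-free satisfiability queries.

**Samples.** A *sample* is a pair $(P,N)$ of finite sets of atoms, to be included in and excluded from the model respectively. Following the closure construction of D. Helmbold, R. Sloan and M. Warmuth [9], define
$$c_0=\mathbb A,\qquad c_t=\begin{cases}\alpha(P\cap c_{t-1})&t\text{ odd},\\ \alpha(N\cap c_{t-1})&t\text{ even}.\end{cases}\tag{3}$$
This sequence descends, and each $c_t$ is monotone in $P$ and $N$. The sample is *consistent* if some $c_t$ is empty.

**The Search Tree.** The root is $(\varnothing,\{\mathfrak f\})$. Inconsistent nodes are discarded. At a consistent node $(P,N)$, we perform a model check on the chain (3). If it passes, the node is *successful*. Otherwise we obtain a violated instance $(a_0,\dots,a_n)$ and create

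- one forward child $(P\cup\{a_0\},N)$, and
- one backward child $(P,N\cup\{a_j\})$ for each body atom $a_j$.

**Proposition 3.** *Let the domain be effective and of finite height, and let every body have at most $n\ge1$ atoms. Put $L=\sum_p h_p(h_p+1)/2$.*

1. *The search terminates after at most $2(n+1)^L$ model checks.*
2. *Every successful node gives a safe chain model.*
3. *If a chain $c^*$ denotes a safe model, then some successful node has $c_t\subseteq c_t^*$ for all $t$.*

*Hence the search succeeds if and only if $\mathbb H$ has a safe chain model.*

*Proof.* We start with part 2. At a consistent node, an atom of $P$ cannot have even level $t$, since (3) would put it in $c_{t+1}$. Likewise, an atom of $N$ cannot have odd level. So the denoted set contains $P$ and is disjoint from $N$, and $N$ contains $\mathfrak f$.

For part 1, suppose that $c^p_{t+1}=c^p_t$ for some $t\ge1$. Let $X$ be the set of $p$-atoms of $P$ if $t$ is odd, and of $N$ otherwise. From $X\cap c^p_{t-1}\subseteq c^p_t\subseteq c^p_{t-1}$ we get $X\cap c^p_{t-1}=X\cap c^p_t$. Hence
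$$c^p_{t+2}=\alpha(X\cap c^p_{t+1})=\alpha(X\cap c^p_{t-1})=c^p_t.$$
Thus $c^p_1,c^p_2,\dots$ decreases strictly until it becomes constant. In particular, a sample is consistent exactly when $c^p_{h_p+1}=\varnothing$ for all $p$, which we can test.

Let the *rank* of a member of $\mathbb D_p$ be the largest number of strict inclusions leading to it from $\varnothing$. At a consistent node, $c^p_t$ has rank at most $h_p-t+1$ for $1\le t\le h_p$, and rank zero afterwards. The sum of these ranks over all $p$ and $t\ge1$ is at most $L$.

A consistent child classifies its new atom differently from its parent, so its chain is different. By monotonicity, its sum of ranks is strictly larger. Consistent nodes therefore have depth at most $L$, and their number is at most $\sum_{i=0}^L(n+1)^i\le2(n+1)^L$.

For part 3, let $c^*$ denote $M^*$. Call a sample *compatible* if $P\subseteq M^*$ and $N\cap M^*=\varnothing$. For such a sample, we show $c_t\subseteq c^*_t$ by induction on $t$. If $t$ is odd, an atom of $P\cap c_{t-1}$ has a level in $c^*$ that is odd and at least $t-1$, so it lies in $c^*_t$. As $c^*_t$ is a domain element, it contains $c_t$. The even case is the same with $N$. Compatible samples are therefore consistent.

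The root is compatible. Every unsuccessful compatible node has a compatible child, because $M^*$ either contains the head of the violated instance or omits one of its body atoms. Since the tree is finite, following compatible children leads to a successful node. ∎

In particular, whenever alternation proves safety in such a domain, the search does too. By part 3, exploring the whole tree yields a safe chain model with the least possible $k$ in (2).

**Other Shapes of Models.** The same idea handles any prescribed Boolean combination of domain elements. However, if we drop nesting and also leave the width unbounded, we lose decidability.

**Proposition 4.**

1. *Let $\Phi$ be a Boolean expression in $k$ set variables. Suppose that the domain has no infinite strictly increasing sequences, that $\alpha$ exists and is computable on finite sets, and that membership tests and model checks for $\Phi$ are available. Then we can decide whether $\Phi(X_1,\dots,X_k)$ is a safe model for some domain elements $X_i$.*
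2. *For systems over linear rational arithmetic, it is undecidable whether some affine annotation, of unrestricted width, denotes a safe model.*

*Proof.* For part 1, a node consists of finite sets $S_1,\dots,S_k$, initially empty, and we put $X_i=\alpha(S_i)$. If $\Phi(X)$ is not a safe model, let $U$ be a witness: either $\{\mathfrak f\}$ or the set of atoms of a violated instance. For each $i$ and each $a\in U\setminus X_i$, create a child by adding $a$ to $S_i$. The tree is finite by König's lemma. If a solution $X^*$ contains $X$ componentwise, some $X^*_i$ must differ from $X_i$ on $U$. So some child stays below $X^*$, and some branch ends in a solution.

For part 2, take a deterministic two-counter machine. Use the clause $\mathfrak f\leftarrow p(\mathbf c_{\mathrm{init}})$, clauses $p(\mathbf c)\leftarrow p(\mathbf c')$ for its steps $\mathbf c\to\mathbf c'$, and facts for its rejecting configurations. If the machine rejects, no safe model exists. If it accepts, we obtain a safe model by removing from $\mathbb A$ the atom $\mathfrak f$ and the finitely many atoms of the run. This model is denoted by singleton queries with empty answers. A decision procedure would thus separate accepting from rejecting machines, which is impossible. ∎

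## 4 Precision and Cost

**Precision.** A common remedy for a failed analysis is to make several copies of each predicate. Let $\mathcal A$ be a nondeterministic finite automaton over $\{\mathsf s,\mathsf r\}$ that accepts all but finitely many words. The system $\mathbb E_{\mathcal A}$ has a copy of $p$ for each state, and a copy of clause $\mathsf s$ or $\mathsf r$ along each edge with that label. It has the fact at initial states and the goal clause at accepting states. This covers $\mathbb E$ itself, loop unrolling, and finite-state partitioning by clause history, even with finitely many traces removed.

For the comparison with [7], let $\mathbb E^+$ extend $\mathbb E$ with
$$p(0,0,0)\leftarrow p(x,y,z)\qquad\text{and}\qquad p(x',y',z')\leftarrow p(x,0,1).$$
These clauses allow a restart at any time and arbitrary behaviour after a failure.

The model of Example 1 remains a safe chain model of $\mathbb E^+$ and, copied to each state, of every $\mathbb E_{\mathcal A}$. By Propositions 2 and 3, both a schedule of width two and the search prove these systems safe in the affine domain.

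**Proposition 5.**

1. *For every such $\mathcal A$, every sequence of convex sets that satisfies (1) for $\mathbb E_{\mathcal A}$ has $\mathfrak f\in d_k$ for all $k$. Repeated query-answer analysis with convex sets, strengthening the clauses by its results, also fails to prove $\mathbb E_{\mathcal A}$ safe.*
2. *The incremental forward-backward calculus of [7], without prophecy, cannot prove $\mathbb E^+$ safe when its induction rule is restricted to convex sets and their complements.*

The proof is in Appendix A. It makes no assumption on transformers or widening, so it applies to intervals, octagons and polyhedra alike.

**Cost.** Call a system over $\mathbb Q$ *affine* if its terms are affine and its constraints are conjunctions of linear equations. The Exponential Time Hypothesis (ETH) [10] implies that 3-SAT with $m$ variables cannot be solved in time $2^{o(m)}$ times a polynomial.

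**Proposition 6.** *Consider the problem of deciding whether an affine system has a safe chain model in the affine domain.*

1. *For any fixed bound on body size, the search solves it in time $2^{O(\sum_p(r_p+1)^2)}\,|\mathbb H|^{O(1)}$.*
2. *It is NP-hard, even with at most two atoms per body and a single predicate, of arity $r$, besides $\mathfrak f$. Under ETH, this case cannot be solved in time $2^{o(r^2)}\,|\mathbb H|^{O(1)}$.*

The proof, also in Appendix A, stores a quadratic number of independent truth values in one chain of subspaces.

## 5 Related Work

P. and R. Cousot [4] combine forward and backward analyses of logic programs, and B. Kafle and J. P. Gallagher [11] use query-answer transformation to specialise CHCs. The conditions (1) and the model (2) are due to Bakhirkin and Monniaux [2]. Frenkel et al. [7] convert incremental forward-backward proofs into inductive invariants and show that each of their rules adds proof power. Their prophecy rule introduces quantifiers and is outside our comparison. We do not claim that chain models subsume their calculus.

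The ingredients of schedules have a long history. B. Le Charlier and P. Van Hentenryck [13], following M. Bruynooghe, gain precision by re-executing body goals. The induction in Proposition 1 is in the style of the annotation method of B. Courcelle and P. Deransart [3, 5], which comes from attribute grammars. Our contribution here is to cast alternation as one schedule, and to prove the converse and the separation. The converse uses the convexity property familiar from the work of G. Nelson and D. C. Oppen [15].

F. Ranzato [16] studies the decidability of safe invariants that are *single* domain elements, including affine ones. Proposition 3 treats nested differences of any length. Learning nested differences from labelled examples, with bounds on the number of mistakes, is studied in [9] and by P. Auer [1]. Counterexamples that leave the label undetermined come from ICE and Horn-ICE learning [8, 6]. Building a domain element from solver counterexamples goes back to T. Reps, M. Sagiv and G. Yorsh [17]. Our search combines these ideas by branching on the missing label.

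## 6 Conclusion and Future Work

Alternation can miss safe models of the very form that it produces. Schedules give a weaker condition for being a model, which is exact under the assumptions of Proposition 2. In effective domains of finite height, the existence of a safe chain model is decidable. For affine systems with one predicate and binary bodies, our exponent has optimal order under ETH.

Two questions remain. First, schedules apply to polyhedra, but our termination argument does not. D. Monniaux [14] proved that the existence of safe convex polyhedral invariants is undecidable, and we do not know whether the same holds for polyhedral chains of unrestricted length. Second, it remains to be tested whether simple heuristics find good schedules for systems generated from real programs.

## A Proofs

### Proof of Proposition 5

Clause $\mathsf s$ applies the linear bijection $\sigma(x,y,z)=(x,y+x,z+y)$. It fixes every point $(0,0,z)$, and for all $e\in\mathbb Z$,
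$$\sigma^e(x,y,z)=\Big(x,\ y+ex,\ z+ey+\tfrac{e(e-1)}2x\Big).$$
We need three facts about a convex set $X\subseteq\mathbb Q^3$ and integers $\ell\ge1$ and $e$.

- **(G1)** If $\sigma^\ell X\subseteq X$ and $X\supseteq\sigma^e\{x=z=0\}$, then $X\supseteq\{x=0\}$.
- **(G2)** If $\sigma^\ell X\subseteq X$ and $X\supseteq\sigma^e\{z=0\}$, then $X=\mathbb Q^3$.
- **(G3)** If $\sigma^{-\ell}X\subseteq X$ and $X\supseteq\sigma^e\{y=0,z=z_0\}$ for some $z_0$, then $X=\mathbb Q^3$.

Indeed, a convex set that contains several lines through one point contains their affine hull. In (G1), $X$ contains the lines through the origin with directions $(0,1,e)$ and $(0,1,e+\ell)$. In (G2), it also contains the line with direction $\sigma^e(1,0,0)$. In (G3), it contains the lines through $(0,0,z_0)$ with directions $(1,j,j(j-1)/2)$ for $j=e,e-\ell,e-2\ell$. These are independent by the Vandermonde determinant.

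**Part 1.** We construct a set $Z$ of atoms, containing $\mathfrak f$, with the following two properties. Here a *$Z$-instance* is an instance all of whose atoms lie in $Z$.

- **(a)** Every convex set closed under $Z$-instances from body to head contains $Z$.
- **(b)** Every convex set that contains $\mathfrak f$ and is closed under $Z$-instances from head to body contains $Z$.

This suffices. If $Z\subseteq b_{i-1}$, then (1) and (a) give $Z\subseteq d_i$, and then (1) and (b) give $Z\subseteq b_i$. In a query-answer analysis, since bodies have at most one atom, (b) applies to the queries and then (a) to the answers. Strengthening the clauses by these sets keeps every $Z$-instance, so the argument repeats.

*Construction.* Choose $R$, at least the number of states of $\mathcal A$, such that $(\mathsf s^R\mathsf r)^R\mathsf s^R$ is accepted, and fix an accepting run. In each of the $R+1$ blocks $\mathsf s^R$, some state repeats. Choose an occurrence of such a state as the *pivot* of the block. It lies on a *cycle* labelled $\mathsf s^\ell$ for some $\ell\ge1$.

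Two blocks have the same pivot state. Let $u_0,\dots,u_m=u_0$ be the pivots from the first of these blocks to the second. The run from $u_i$ to $u_{i+1}$ is a *link*, with a label of the form $\mathsf s^a\mathsf r\mathsf s^e$. The part of the run before the first of these pivots is the *stem*, and the whole part after it is the *tail*.

An *execution* of a path is a sequence of atoms connected by instances of its clauses. Let $Z$ consist of $\mathfrak f$ and the atoms of the following selected executions:

- all executions of the links and of the cycles at $u_0,\dots,u_{m-1}$;
- the execution of the stem that stays at the origin;
- all executions of the tail that end at a point $(x,0,1)$.

The tail has a label $\mathsf s^a(\mathsf r\mathsf s^R)^j$ with $j\ge1$. With the choice $y'=-Rz$, the word $\mathsf r\mathsf s^R$ takes $(x,0,z)$ to $(z,0,-R(R+1)z/2)$. So for a suitable $z_0$, every point of $\sigma^{-a}\{y=0,z=z_0\}$ starts a selected execution of the tail.

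*Property (a).* Let $X_i$ be the part of the set at $u_i$, with indices modulo $m$. The cycle at $u_i$ makes $X_i$ closed under some $\sigma^\ell$. The fact and the stem put the origin in $X_0$.

If $X_i$ contains the origin, the link gives $X_{i+1}\supseteq\sigma^e\{x=z=0\}$, so $X_{i+1}\supseteq\{x=0\}$ by (G1). If $X_i\supseteq\{x=0\}$, the link applied to the points $(0,0,z)$ gives $X_{i+1}\supseteq\sigma^e\{z=0\}$, so $X_{i+1}=\mathbb Q^3$ by (G2). Going repeatedly around the links, we find that every $X_i$ is $\mathbb Q^3$. Each selected execution starts at the fact or at a pivot, so the set contains all of them. It then contains $\mathfrak f$ as well.

*Property (b).* Now each $X_i$ is closed under some $\sigma^{-\ell}$. The set contains the selected executions of the tail, so $X_0=\mathbb Q^3$ by (G3). If $X_{i+1}=\mathbb Q^3$, the link gives $X_i\supseteq\sigma^{-a}\{y=0\}$, and (G3) applies again. Thus every $X_i$ is $\mathbb Q^3$. All remaining selected executions end at pivots, so the set contains them too.

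**Part 2.** The calculus derives triples $(\iota,\tau,\beta)$ of initial states, transition relation and bad states. It has four rules.

- *Induction* derives $(\iota,\tau,\neg\varphi)$ if $\varphi$ contains $\iota$ and is closed under $\tau$.
- *Consequence* derives a triple from one with a larger set of bad states.
- The *incremental rule* derives $(\iota,\tau,\beta)$ from $(\iota,\tau,\neg\varphi)$ and the restriction of $(\iota,\tau,\beta)$ to $\varphi$.
- *Reversal* derives $(\iota,\tau,\beta)$ from $(\beta,\tau^{-1},\iota)$.

Let $T$ be the transition relation of $\mathbb E^+$. A nonempty convex set closed under $T$ contains the origin, and so equals $\mathbb Q^3$ by (G1) and (G2), as above. A nonempty convex set closed under $T^{-1}$ contains $\{y=0,z=1\}$, and so equals $\mathbb Q^3$ by (G3). Complementation exchanges closure under $T$ with closure under $T^{-1}$. Hence, for these two relations, induction can use only $\varnothing$ and $\mathbb Q^3$.

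Call a triple *hard* if its relation is $T$ or $T^{-1}$ and its initial and bad sets are nonempty. Induction derives no hard triple. Every other rule with a hard conclusion has a hard premise. For the incremental rule, this is the first premise if $\varphi\ne\mathbb Q^3$, and the second otherwise. So no hard triple is derivable, and the triple of $\mathbb E^+$ is hard. ∎

### Proof of Proposition 6

**Part 1.** Here $L=O(\sum_p(r_p+1)^2)$ and $n$ is fixed, so the tree has $2^{O(L)}$ nodes. It remains to implement model checks while controlling the size of the numbers.

Write each sample atom as an integer vector in homogeneous coordinates. Its *size* is the bit length of its largest entry. Let $W$ be the sum of the sizes in the current sample.

To check a clause, try every choice of an even level $t_0$ for the head and odd levels $t_j$ for the body atoms. There are polynomially many choices. The constraint and the conditions $a_j\in c_{t_j}$ form a homogeneous integer linear system. Its unknowns are a homogenising variable, the clause variables, and, when $t_j>0$, coefficients that express $a_j$ through the sample atoms generating $c_{t_j}$.

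Each sample atom supplies at most $n+1$ columns. The dimensions of the system and the bit lengths of its other entries are polynomial in $|\mathbb H|$. By Cramer's rule and Hadamard's inequality, we can compute an integer basis of the solution space with entries of bit length at most $(n+1)W+|\mathbb H|^{O(1)}$.

A violated instance with these levels is a solution that avoids at most $n+2$ linear subspaces: the one where the homogenising variable is zero, and those expressing $a_j\in c_{t_j+1}$. If one of them contains all solutions, there is no such instance. Otherwise, choose for each subspace a basis vector outside it, and a linear form that vanishes on the subspace but not on that vector. On combinations of the chosen vectors, the product of these forms is a nonzero polynomial of degree at most $n+2$. So some combination with coefficients in $\{0,\dots,n+2\}$ avoids all the subspaces, and we find it by enumeration.

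The atom added to a child thus has size at most $(n+1)W+|\mathbb H|^{O(1)}$. Since the depth is at most $L+1$, we have $W\le(n+2)^{L+1}|\mathbb H|^{O(1)}$ throughout. The linear algebra at each node takes time polynomial in $W$ and $|\mathbb H|$, which gives the bound.

**Part 2.** Take a 3-CNF formula, padded so that its variables are $X_{s,t}$ for $1\le s,t\le\nu$. We use one predicate $p(x,y)$ with $x\in\mathbb Q^\nu$ and $y\in\mathbb Q^{2\nu}$, so $r=3\nu$. Let $e_1,\dots,e_\nu$ be the unit vectors of $\mathbb Q^\nu$. For a word $w\in\mathbb Q^t$ with $1\le t\le\nu$, write
$$\langle x,w\rangle=p(x;\ w_1,0,\ \dots,\ w_{t-1},0,\ w_t,1,\ 0,\dots,0).$$
For the empty word, let $\langle x,w\rangle=\mathfrak f$. For $1\le i\le2\nu+1$, put $V_i=\{x=0,\ y_1=\dots=y_{i-1}=0\}$. The system has the following clauses.

- **(C1)** For $i\le2\nu$, the atoms of $V_i$ with $y_i=\pm1$ are facts if $i$ is odd, and each implies $\mathfrak f$ if $i$ is even.
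- **(C2)** All atoms with $y_2=y_4=\dots=y_{2\nu}=0$ are facts.
- **(C3)** For each $s$ and each $0\le t<\nu$, with $w$ a vector of $t$ variables, there is a clause $\langle e_s,w\rangle\leftarrow\langle e_s,w0\rangle,\langle e_s,w1\rangle$.
- **(C4)** For each disjunction $\kappa$ of the formula, let $s_0,s_1,\dots$ be the distinct first indices of its variables, and put $x_\kappa=\sum_l2^le_{s_l}$. Consider each assignment of values in $\{0,\dots,7\}$ to those $w_t$ for which $t$ is a second index in $\kappa$. If reading $X_{s_l,t}$ as bit $l$ of $w_t$ falsifies $\kappa$, add the fact $\langle x_\kappa,w\rangle$. Here $w$ has length $\nu$, and its other entries are variables.

This affine system has polynomial size. We show that it has a safe affine chain model exactly when the formula is satisfiable.

For a truth assignment $\xi$, define linear maps $\theta$ and $g$ by
$$\theta(x)_t=\sum_s x_s\xi_{s,t},\qquad g(x)=(\theta(x)_1,0,\dots,\theta(x)_\nu,0).$$
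For $1\le i\le2\nu+1$, let $G_i=\{p(x,y)\mid y_l=g(x)_l\text{ for all }l<i\}$. Then $\dim G_i=3\nu-i+1=\nu+\dim V_i$. Bit $l$ of $\theta(x_\kappa)_t$ is $\xi_{s_l,t}$, and therefore
$$\langle x_\kappa,\theta(x_\kappa)\rangle\text{ is one of the facts (C4) for }\kappa\iff\xi\text{ falsifies }\kappa.\tag{4}$$

*From an assignment to a model.* Let $\xi$ satisfy the formula, and let $M$ be denoted by the chain $\mathbb A,G_1,\dots,G_{2\nu+1},\varnothing$. The level of $\mathfrak f$ is zero. The level of $p(x,y)$ is the first position at which $y$ differs from $g(x)$, or $2\nu+1$ if there is none. This gives (C1) and (C2). It also shows that $\langle x,w\rangle\notin M$ exactly when $w$ is a prefix of $\theta(x)$. Then (C3) holds because $\theta(e_s)\in\{0,1\}^\nu$, and (C4) holds by (4).

*From a model to an assignment.* Let $M$ be a safe affine chain model, and let $c_i$ be the $p$-parts of its chain. Deleting two equal adjacent members $c_i=c_{i+1}$ with $i\ge1$ preserves the parity of all levels. So we may assume that $c_1,c_2,\dots$ decreases strictly until it is empty.

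By safety and (C3), for each $s$ there is a word $w^s\in\{0,1\}^\nu$ such that $\langle e_s,w\rangle\notin M$ for all its prefixes $w$. Put $\xi_{s,t}=w^s_t$. We prove $G_i\subseteq c_i$ by induction on $i$. The space $G_i$ is the affine hull of the following atoms:

- the atoms in (C1) for $i$, or the origin if $i=2\nu+1$, which span $V_i$;
- for each $s$, the atom $p(e_s,g(e_s))$ if $i$ is odd, and $\langle e_s,w^s_1\cdots w^s_{i/2}\rangle$ if $i$ is even.

For odd $i$, all these atoms are in $M$, by (C1) and (C2). For even $i$, none is in $M$, by (C1) and the choice of $w^s$. Their levels therefore have the parity of $i$. They lie in $c_{i-1}$, trivially for $i=1$ and by the induction hypothesis otherwise. Hence they lie in $c_i$, and so does their affine hull $G_i$.

Strict descent gives $\dim c_i\le3\nu-i+1$, so $c_i=G_i$ for $1\le i\le2\nu+1$. Each atom $\langle x_\kappa,\theta(x_\kappa)\rangle$ therefore has level $2\nu$. It is outside $M$ and cannot be a fact. By (4), $\xi$ satisfies the formula.

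This proves NP-hardness. A formula with $m$ variables gives $r=3\lceil\sqrt m\,\rceil$. An algorithm with running time $2^{o(r^2)}|\mathbb H|^{O(1)}$ would thus solve 3-SAT in time $2^{o(m)}$ times a polynomial, contradicting ETH. ∎
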